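\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\dia}{\pi_{\mathrm{dia}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Diamond Optimality\\ in Quadratic-Form Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For symmetric marginals on the line, the diamond transport matches absolute values in opposite order and attaches independent signs. Wang and Zhang gave a general criterion under which it solves the quadratic-form optimal transport (QOT) problem with cost $h(|x-x'|,|y-y'|)$. We prove this criterion in about a page. Its hypotheses say that the mixed derivative of $h$ is a distribution function. Up to marginal terms, $h$ is therefore a mixture of products of nondecreasing convex functions, and for each such product the required inequality is a Fr\'echet bound. The proof needs no case analysis of the linearized cost, no approximation of the marginals, and no stability theorem. The same lemma gives their theorem on product costs without its three successive limits, and leads to their description of all minimizers for rectangular costs.

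\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 60E15
\end{abstract}

\section{Introduction}

Spreading unit mass evenly over the four segments that join the midpoints of adjacent sides of $[0,1]^2$ produces the diamond copula. Its image under the quantile functions of two laws $\mu,\nu$ on $\R$ is the diamond transport $\dia$, an element of the set $\Pi(\mu,\nu)$ of couplings. This coupling arises in quadratic-form optimal transport (QOT) \cite{WZ1}, that is, in the problem
\[
  \text{minimize}\quad
  \Q_c(\pi):=\iint c(x,y,x',y')\,\dd\pi(x,y)\,\dd\pi(x',y')
  \quad\text{over }\pi\in\Pi(\mu,\nu).
\]

The first costs minimized by $\dia$ were found in \cite[Theorems 11, 12 and 14]{WZ1}. For symmetric marginals, Wang and Zhang later proved a general criterion \cite[Theorem 2]{WZ2}. This is the main theorem of that paper, and its results on product costs and rectangular costs \cite[Theorems 3 and 4]{WZ2} are built on it. We give simpler proofs of all three, at full strength.
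\begin{itemize}
\item For the general criterion (Theorem~\ref{thm:main}), the idea is to treat products first. Averaging a convex function of $x-x'$ over the sign of $x'$ gives an even convex function of $x$, which is monotone in $|x|$. For a product cost, first-order optimality of $\dia$ then comes down to the bound $\mathbb P(E\cap F)\ge(\mathbb P(E)+\mathbb P(F)-1)_+$. Up to marginal terms, every cost in the criterion is a mixture of such products. The whole proof is Section~\ref{sec:pf-main}.
\item Product costs (Theorem~\ref{thm:product}) are covered by the same lemma directly. One sum-of-squares identity supplies both convexity and uniqueness.
\item For rectangular costs (Theorem~\ref{thm:rect}), the minimizers are read off from the equality cases of these two facts.
\end{itemize}

The proofs in \cite[Section 7]{WZ2} are the simplest earlier ones that we know, and ours differ from them in three ways. First, the criterion is proved there by differentiating the linearized cost across the lines $x=x'$ and $y=y'$, checking four sign configurations, and applying the rearrangement theorem for supermodular costs. The reduction to products replaces all of this. Second, that argument is carried out for atomless marginals and then extended by weak approximation and the stability theorem \cite[Proposition 3]{WZ1}. Atoms need no attention here. Third, product costs are reached there through a Taylor expansion of exponential kernels, a regularization of the profiles, and a truncation of the marginals. None of these limits is needed here.

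Several ingredients are borrowed. The reduction to a first-order inequality by convexity is the one used in \cite{WZ1,WZ2}, and the description of $\dia$ by radii and signs is from \cite{WZ2}. The monotonicity of $|x-a|^p+|x+a|^p$ in $|x|$ also appears in \cite{WZ2}, where it serves only a boundary case of the rectangular cost. Lemma~\ref{lem:product}(i) is a case of the Hardy--Littlewood rearrangement inequality \cite[Chapter X]{HLP}, with the usual proof by level sets. Mixtures of products of hinge functions are classical in Popoviciu's theory of bivariate convexity and in stochastic ordering; see \cite{DLM,KR}. Lemma~\ref{lem:square} is the computation behind distance covariance \cite{SRB,Lyons}. It is also known in Gromov--Wasserstein theory \cite[Section 1.1.2]{DLV}, and \cite{WZ2} uses versions of it for uniqueness. Our contribution is to combine these ingredients into a direct argument. No result of \cite{WZ1,WZ2} is used in the proofs.

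Section~\ref{sec:setup} introduces the notation, Section~\ref{sec:results} states the three theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes.

\section{Setup and notation}\label{sec:setup}

Throughout, $\mu$ and $\nu$ are probability measures on $\R$ invariant under $x\mapsto-x$. We write $\mu_{\rm abs},\nu_{\rm abs}$ for their images under the absolute value, and $F^{-1}_\lambda$ for the quantile function of a law $\lambda$. Take independent random variables $U,\varepsilon,\eta$, with $U$ uniform on $(0,1)$ and $\varepsilon,\eta$ uniform on $\{-1,1\}$. As in \cite[Section 2]{WZ2}, set
\[
  A=F^{-1}_{\mu_{\rm abs}}(U),\qquad B=F^{-1}_{\nu_{\rm abs}}(1-U),\qquad
  \gamma^-=\law(A,B),\qquad \dia=\law(\varepsilon A,\eta B).
\]
The symbol $\E_\pi$ indicates that $(X,Y)\sim\pi$, and $r_+=\max\{r,0\}$. The \emph{increment} of a function $G$ over $(r_1,r_2]\times(s_1,s_2]$ is $G(r_2,s_2)-G(r_1,s_2)-G(r_2,s_1)+G(r_1,s_1)$, and $G$ is \emph{supermodular} if all its increments are nonnegative.

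We use the notation $\Q_c(\sigma)$ for finite signed measures $\sigma$ as well. A symmetric kernel $c$ is \emph{positive definite} on $S$ if $\Q_c(\sigma)\ge0$ for all finitely supported $\sigma$ on $S$. It is \emph{strictly positive definite on finite signed measures} on $S$ if $\Q_c(\sigma)>0$ for all nonzero finite signed measures $\sigma$ on $S$.

Let $\pi\in\Pi(\mu,\nu)$, and let $c$ be a symmetric kernel that is integrable with respect to $(\pi+\dia)^{\otimes2}$. Expanding the square gives
\begin{equation}\label{eq:expand}
  \Q_c(\pi)-\Q_c(\dia)=2\LL_c(\pi)+\Q_c(\pi-\dia),
\end{equation}
where
\[
  \LL_c(\pi):=\iint c(x,y,x',y')\,\dd(\pi-\dia)(x,y)\,\dd\dia(x',y').
\]
The term $\LL_c(\pi)$ is linear in $c$. Since $\pi-\dia$ has zero marginals, it vanishes when $c$ depends only on $(x,x')$ or only on $(y,y')$.

\section{Diamond transport in QOT}\label{sec:results}

Theorems~\ref{thm:main}, \ref{thm:product} and \ref{thm:rect} below are Theorems 2, 3 and 4 of \cite{WZ2}. In the first two, the hypotheses are slightly weakened.

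\subsection{The general criterion}\label{sec:main}

\begin{assumption}\label{ass:main}
The supports of $\mu$ and $\nu$ are compact, with diameters $D_x$ and $D_y$. The cost is $c(x,y,x',y')=h(|x-x'|,|y-y'|)$, where:
\begin{enumerate}
\item $h$ is continuous on $R:=[0,D_x]\times[0,D_y]$ and $C^2$ in its interior;
\item $c$ is positive definite on $S:=\supp\mu\times\supp\nu$;
\item $W:=\partial^2h/\partial r\,\partial s$ extends to a continuous function on $R$ that is nonnegative, coordinatewise nondecreasing, and supermodular.
\end{enumerate}
\end{assumption}

In \cite{WZ2}, condition (ii) is imposed on the convex hull of $S$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, every $\pi\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{eq:gap}
  \Q_c(\pi)-\Q_c(\dia)\ge\Q_c(\pi-\dia)\ge0.
\end{equation}
In particular, $\dia$ is a minimizer. It is the only one if $c$ is strictly positive definite on finite signed measures on $S$.
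\end{theorem}

The three sign conditions in (iii) enter the proof as a single fact: $W$ is the distribution function of a positive measure $m$ on $R$.

\begin{example}
For $h(r,s)=e^{-r^2-s^2}$, the function $W(r,s)=4rs\,e^{-r^2-s^2}$ is the integral over $[0,r]\times[0,s]$ of the density $4(1-2u^2)(1-2v^2)e^{-u^2-v^2}$. This density is nonnegative on $R$ when $D_x,D_y\le1/\sqrt2$, which is the diameter condition in \cite[Example 2(ii)]{WZ2}.
\end{example}

\subsection{Product-form costs}\label{sec:product}

Let $\Xi$ consist of the continuous, nondecreasing, convex functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that the kernel $e^{-\alpha\psi(|u-v|)}$ is positive definite on $\R$ for all $\alpha>0$. The $C^2$ condition of \cite{WZ2} is not needed. For $\psi\in\Xi$, Bochner's theorem makes $e^{-\psi(|u|)}$ a symmetric infinitely divisible characteristic function. The L\'evy--Khintchine formula \cite[Theorem 8.1]{Sato} then gives
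\begin{equation}\label{eq:LK}
  \psi(|u|)=\kappa u^2+\int(1-\cos tu)\,\dd\Lambda(t),\qquad u\in\R,
\end{equation}
where $\kappa\ge0$ and $\Lambda$ is a symmetric measure on $\R\setminus\{0\}$ with $\int(1\wedge t^2)\,\dd\Lambda(t)<\infty$. We call \eqref{eq:LK} a \emph{full-support cosine representation} if $\kappa=0$ and $\Lambda$ charges every nonempty open interval.

\begin{theorem}\label{thm:product}
Let $c(x,y,x',y')=\psi_1(|x-x'|)\psi_2(|y-y'|)$ with $\psi_1,\psi_2\in\Xi$.
\begin{enumerate}
\item For all $\pi\in\Pi(\mu,\nu)$, we have $\Q_c(\dia)\le\Q_c(\pi)$ in $[0,\infty]$.
\item If $\int\psi_1(|x|)\,\dd\mu(x)$ and $\int\psi_2(|y|)\,\dd\nu(y)$ are finite, then so is $\Q_c(\dia)$.
\item If these two integrals are finite and $\psi_1,\psi_2$ have full-support cosine representations, then $\dia$ is the only minimizer.
\end{enumerate}
\end{theorem}

\subsection{Rectangular costs and uniqueness}\label{sec:rect}

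The last statement involves the following two conditions. In the terminology of \cite{WZ2}, they say that $\gamma^-$ and its transpose, respectively, are Monge away from zero.
\begin{itemize}[leftmargin=3.5em]
\item[(M1)] On $\{A>0\}$, the variable $B$ is almost surely a Borel function of $A$.
\item[(M2)] On $\{B>0\}$, the variable $A$ is almost surely a Borel function of $B$.
\end{itemize}

\begin{theorem}\label{thm:rect}
Let $c(x,y,x',y')=|x-x'|^p|y-y'|^q$ with $1<p,q\le2$. Suppose that $\mu$ has a finite $p$-th moment and $\nu$ a finite $q$-th moment. Then $\dia$ is a minimizer and has finite cost.
\begin{enumerate}
\item For $p,q<2$, there is no other minimizer.
\item For $p<2=q$, the minimizers are the couplings with $\law(|X|,|Y|)=\gamma^-$ and $\E_\pi[Y\mid X]=0$. The minimizer is unique if and only if \textup{(M1)} holds.
\item For $p=q=2$, the minimizers are the couplings with $\law(|X|,|Y|)=\gamma^-$ and $\E_\pi[XY]=0$. The minimizer is unique if and only if \textup{(M1)} and \textup{(M2)} hold and the restriction of $\gamma^-$ to $(0,\infty)^2$ is zero or is carried by one point.
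\end{enumerate}
\end{theorem}

\section{Proofs of results in Section~\ref{sec:results}}\label{sec:proofs}

In each case we show that both terms on the right of \eqref{eq:expand} are nonnegative.

\subsection{Proof of results in Section~\ref{sec:main}}\label{sec:pf-main}

\begin{lemma}\label{lem:product}
Let $\pi\in\Pi(\mu,\nu)$.
\begin{enumerate}
\item If $\varphi,\chi:\R\to[0,\infty)$ are even and convex, then $\E_\pi[\varphi(X)\chi(Y)]\ge\E_{\dia}[\varphi(X)\chi(Y)]$.
\item If $f,g:[0,\infty)\to[0,\infty)$ are nondecreasing and convex, and $c=f(|x-x'|)g(|y-y'|)$ is integrable with respect to $(\pi+\dia)^{\otimes2}$, then $\LL_c(\pi)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expectation $\E_\pi[\varphi(X)\chi(Y)]$ is the integral over $s,t>0$ of the left side of
\begin{equation}\label{eq:frechet}
  \pi\big(\varphi(X)>s,\ \chi(Y)>t\big)\ge\big(\mu(\varphi>s)+\nu(\chi>t)-1\big)_+ .
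\end{equation}
An even convex function is nondecreasing on $[0,\infty)$. Hence the events $\{\varphi(\varepsilon A)>s\}$ and $\{\chi(\eta B)>t\}$ say that $U$ lies in a final and an initial segment of $(0,1)$, respectively. So $\dia$ attains equality in \eqref{eq:frechet}.

(ii) The functions
\[
  f_a(x)=\tfrac12f(|x-a|)+\tfrac12f(|x+a|),\qquad
  g_b(y)=\tfrac12g(|y-b|)+\tfrac12g(|y+b|)
\]
are even and convex. Averaging over the two independent signs in $(x',y')=(\varepsilon A,\eta B)$ gives
\begin{equation}\label{eq:L}
  \LL_c(\pi)=\int\Big(\E_\pi[f_a(X)g_b(Y)]-\E_{\dia}[f_a(X)g_b(Y)]\Big)\,\dd\gamma^-(a,b),
\end{equation}
and the integrand is nonnegative by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $D_x,D_y>0$, as otherwise $\dia$ is the only coupling. By Assumption~\ref{ass:main}(iii), $W$ is a bivariate distribution function:\footnote{A function on $\R^2$ that is continuous from above and has nonnegative increments defines a measure giving each bounded half-open rectangle its increment \cite[Theorem 12.5]{Bill}. Apply this to the function equal to $W(r\wedge D_x,s\wedge D_y)$ on $[0,\infty)^2$ and to $0$ elsewhere. Each of its increments is zero, a value of $W$, a difference of $W$ in one coordinate, or an increment of $W$, and so is nonnegative.} there is a finite positive measure $m$ on $R$ with $W(r,s)=m([0,r]\times[0,s])$. Therefore, on $R$,
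\begin{equation}\label{eq:hinge}
  h(r,s)-h(r,0)-h(0,s)+h(0,0)=\int_{[0,r]\times[0,s]}W=\int(r-u)_+(s-v)_+\,\dd m(u,v).
\end{equation}
The first equality is the fundamental theorem of calculus, which extends from interior rectangles by the continuity of $h$ and $W$. The second is Tonelli's theorem.

Put $c_{u,v}=(|x-x'|-u)_+(|y-y'|-v)_+$. The terms $h(r,0)$, $h(0,s)$ and $h(0,0)$ contribute nothing to $\LL_c$, and all integrands are bounded. So \eqref{eq:hinge} and Lemma~\ref{lem:product}(ii) give
\[
  \LL_c(\pi)=\int\LL_{c_{u,v}}(\pi)\,\dd m(u,v)\ge0.
\]
Since $c$ is continuous on the compact set $S\times S$, the integral $\Q_c(\pi-\dia)$ is a limit of Riemann sums $\sum_{i,j}a_ia_jc(z_i,z_j)$ with $z_i\in S$. These are nonnegative by Assumption~\ref{ass:main}(ii). Now \eqref{eq:expand} yields \eqref{eq:gap}. In the strictly positive definite case, $\Q_c(\pi-\dia)>0$ unless $\pi=\dia$.
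\end{proof}

\begin{remark}
The proof applies equally to compactly supported, orthogonally invariant marginals on $\R^d$ and $\R^{d'}$, with $|\cdot|$ the Euclidean norm and $\varepsilon,\eta$ independent uniform unit vectors. Indeed, $f_a(x)=\E[f(|x-a\varepsilon|)]$ is radial and convex, and is thus still nondecreasing in $|x|$.
\end{remark}

\subsection{Proof of results in Section~\ref{sec:product}}

Let $c$ be as in Theorem~\ref{thm:product}. Lemma~\ref{lem:product} already handles $\LL_c$, so only the quadratic term and integrability remain.

Extend $\psi_1,\psi_2$ evenly to $\R$. With $\kappa_j,\Lambda_j$ from \eqref{eq:LK}, put
\[
  \rho_j=\kappa_j\delta_0+\tfrac12t^2\Lambda_j(\dd t),\qquad
  e_t(x)=\int_0^xe^{itu}\,\dd u,\qquad
  k_j(x,x')=\int e_t(x)\overline{e_t(x')}\,\dd\rho_j(t).
\]
Then \eqref{eq:LK} reads $\psi_j(x-x')=\int|e_t(x)-e_t(x')|^2\,\dd\rho_j(t)$. The kernel $k_j$ is real, because $\overline{e_t}=e_{-t}$ and $\rho_j$ is symmetric. Expanding the square and using the Cauchy--Schwarz inequality, we get
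\begin{equation}\label{eq:polar}
\begin{gathered}
  \psi_j(x-x')=\psi_j(x)+\psi_j(x')-2k_j(x,x'),\\
  \int|e_t(x)e_t(x')|\,\dd\rho_j(t)\le\sqrt{\psi_j(x)\psi_j(x')}.
\end{gathered}
\end{equation}
With $w(x,y):=(1+\psi_1(x))(1+\psi_2(y))$, it follows that
\begin{equation}\label{eq:triangle}
  \psi_j(x\pm x')\le2\psi_j(x)+2\psi_j(x'),\qquad c(x,y,x',y')\le4w(x,y)w(x',y').
\end{equation}

\begin{lemma}\label{lem:square}
If a finite signed measure $\sigma$ on $\R^2$ has zero marginals and $\int w\,\dd|\sigma|<\infty$, then
\[
  \Q_c(\sigma)=4\iint\Big|\int e_s(x)e_t(y)\,\dd\sigma(x,y)\Big|^2\dd\rho_1(s)\,\dd\rho_2(t).
\]
\end{lemma}

\begin{proof}
Expand both factors of $c$ by \eqref{eq:polar}. Each resulting term is bounded by a multiple of $w(x,y)w(x',y')$. Each term other than $4k_1(x,x')k_2(y,y')$ omits one of the four variables, and hence integrates to zero against $\sigma\otimes\sigma$. In the remaining term, insert the definition of $k_1,k_2$ and apply Fubini's theorem, which the bound in \eqref{eq:polar} permits.
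\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that neither marginal is $\delta_0$ and neither $\psi_j$ is identically zero. For $\pi\in\Pi(\mu,\nu)$, we have $\Q_c(\pi)<\infty$ if and only if $\int w\,\dd\pi<\infty$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:triangle}. Conversely, let $\Q_c(\pi)<\infty$. Then $c(\cdot,z)\in L^1(\pi)$ for $\pi$-almost every $z$. As $\nu$ is not a point mass, there are two such points $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$ with $d:=|y_1-y_2|/2>0$. We have $\psi_2(d)>0$, since otherwise $\psi_2(2r)\le4\psi_2(r)$ and monotonicity would force $\psi_2\equiv0$. Every $y$ is at distance at least $d$ from $y_1$ or from $y_2$, so by \eqref{eq:triangle},
\[
  \psi_1(x)\le2\sum_{\ell=1}^2\Big(\psi_1(x_\ell)+\frac{c(x,y,x_\ell,y_\ell)}{\psi_2(d)}\Big).
\]
Thus $\psi_1(x)$ is $\pi$-integrable, and likewise $\psi_2(y)$. By \eqref{eq:triangle}, so are their translates, and
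\[
  w(x,y)\le4w(z_1)\big(1+\psi_1(x-x_1)\big)\big(1+\psi_2(y-y_1)\big).
\]
The right side is $\pi$-integrable because $c(\cdot,z_1)$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
If a marginal is $\delta_0$, then there is only one coupling, and its cost is zero. If some $\psi_j\equiv0$, then $c\equiv0$ and (iii) is vacuous. So we may use Lemma~\ref{lem:finite}. By Lemma~\ref{lem:product}(i),
\begin{equation}\label{eq:w}
  \int w\,\dd\dia\le\int w\,\dd\pi,\qquad\pi\in\Pi(\mu,\nu).
\end{equation}
Taking $\pi=\mu\otimes\nu$ proves (ii).

For (i), we may assume $\Q_c(\pi)<\infty$. By Lemma~\ref{lem:finite} and \eqref{eq:w}, $w$ is $(\pi+\dia)$-integrable, so \eqref{eq:expand} is valid. Both terms on its right are nonnegative, by Lemmas~\ref{lem:product}(ii) and~\ref{lem:square}.

For (iii), let $\pi$ be a minimizer and put $\sigma=\pi-\dia$. The cost of $\pi$ is finite by (ii), so \eqref{eq:expand} forces $\Q_c(\sigma)=0$. As $\sigma$ has zero marginals,
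\[
  \int e_s(x)e_t(y)\,\dd\sigma(x,y)=-\frac1{st}\int e^{i(sx+ty)}\,\dd\sigma(x,y),\qquad s,t\ne0.
\]
By Lemma~\ref{lem:square} and the full-support assumption, the Fourier transform of $\sigma$ vanishes on a dense set. It is continuous, so $\sigma=0$.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:rect}}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
The function $r^p$ lies in $\Xi$, since $e^{-\alpha|u|^p}$ is the characteristic function of a stable law. For $p<2$, scaling shows that \eqref{eq:LK} holds with $\kappa=0$ and $\Lambda$ a multiple of $|t|^{-1-p}\,\dd t$. Theorem~\ref{thm:product} therefore gives optimality, finiteness, and (i).

From now on, $q=2$. We assume that neither marginal is $\delta_0$, as otherwise $\dia$ is the only coupling and all conditions in (ii) and (iii) hold.

\smallskip\noindent\textbf{Step I: the minimizers.}
Minimizers have finite cost. By Lemma~\ref{lem:finite}, so do all couplings with $\law(|X|,|Y|)=\gamma^-$. By \eqref{eq:expand}, a coupling $\pi$ of finite cost is a minimizer if and only if $\LL_c(\pi)=0$ and $\Q_c(\pi-\dia)=0$.

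The first equation is equivalent to $\law(|X|,|Y|)=\gamma^-$. Indeed, this condition makes \eqref{eq:L} vanish. Conversely, if \eqref{eq:L} vanishes, then for some $(a,b)$ the two expectations in it are finite and equal. With $\varphi=f_a$ and $\chi=g_b$, equality then holds in \eqref{eq:frechet} almost everywhere, and by right-continuity for all $s,t\ge0$. The marginals being fixed, $(f_a(X),g_b(Y))$ has the same law under $\pi$ and $\dia$. So does $(|X|,|Y|)$, because $f_a$ and $g_b$ are even and strictly convex, hence injective on $[0,\infty)$.

For the second equation, note that $\rho_2=\delta_0$, $e_0(y)=y$, and $\E_{\dia}[Y\mid X]=0$. Lemma~\ref{lem:square} gives
\[
  \Q_c(\pi-\dia)=4\int\big|\E_\pi[e_s(X)Y]\big|^2\,\dd\rho_1(s).
\]
For $p=2$, this equals $4(\E_\pi[XY])^2$. For $p<2$, since $\E_\pi[Y]=0$, it vanishes exactly when $\E_\pi[e^{isX}Y]=0$ for all $s$, that is, when $\E_\pi[Y\mid X]=0$.

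\smallskip\noindent\textbf{Step II: uniqueness.}
As in \cite{WZ2}, other minimizers arise by biasing the signs; we describe all such biases at once. The laws $\pi$ on $\R^2$ with $\law(|X|,|Y|)=\gamma^-$ are exactly those with a $\dia$-density
\[
  1+\sgn(x)\,\theta_1+\sgn(y)\,\theta_2+\sgn(xy)\,\theta_3\ge0,
\]
where $\theta_1,\theta_2,\theta_3$ are bounded Borel functions of $(|x|,|y|)$ that vanish when $x=0$, $y=0$, $xy=0$, respectively. They are the conditional means of $\sgn X$, $\sgn Y$, $\sgn(XY)$ given $(|X|,|Y|)$. View $\theta_j=\theta_j(A,B)$ as random variables. Then $\pi\in\Pi(\mu,\nu)$ if and only if
\[
  \E[\theta_1\mid A]=\E[\theta_2\mid B]=0.
\]
By Step I, such a $\pi$ is a minimizer if and only if, in addition,
\[
  \E[B\theta_2\mid A]=\E[B\theta_3\mid A]=0\quad\text{when }p<2,\qquad
  \E[AB\theta_3]=0\quad\text{when }p=2.
\]
For $p<2$, we have tested $\E_\pi[Y\mid X]=0$ against even and odd functions of $X$. These equations are linear and homogeneous, and a small multiple of any bounded solution gives a nonnegative density. Hence uniqueness holds exactly when zero is the only bounded solution.

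If (M1) fails, then $\theta_1=\mathbf 1_{\{A>0\}}(e^{-B}-\E[e^{-B}\mid A])$, $\theta_2=\theta_3=0$ is a nonzero solution. If (M1) holds, then on $\{A>0\}$ every integrable function of $(A,B)$ equals its conditional mean given $A$, so $\theta_1=0$.

Let $p<2$ and assume (M1). The same observation gives $B\theta_2=B\theta_3=0$ on $\{A>0\}$. Thus $\theta_3=0$, and $\theta_2$ vanishes outside $\{A=0\}$. Then $\E[\theta_2^2]=\E[\theta_2(A,B)\,\theta_2(0,B)]=0$, because $\E[\theta_2\mid B]=0$. This proves (ii).

Let $p=2$. By symmetry, (M2) is also necessary, and it forces $\theta_2=0$. There remains the single equation $\E[AB\theta_3]=0$ on the space $L^\infty(\gamma^-|_{(0,\infty)^2})$. Since $AB>0$ there, zero is its only solution exactly when this space has dimension at most one. This proves (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The diamond optimality theorems of \cite{WZ2} rest on one inequality for products of nondecreasing convex functions of the two distances. That inequality is linear in the cost and does not involve positive definiteness. It therefore passes to mixtures, even though the individual costs $c_{u,v}$ need not be positive definite. Definiteness is needed only for the quadratic term in \eqref{eq:expand}, where it also yields uniqueness.

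\end{document}
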